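# Why Uncross? Swaps and a Degree Count for Degree-Bounded MSTs

Claude

*Autonomous unpublished manuscript*

**Abstract** The BDMST problem asks for a cheapest spanning tree that obeys given degree bounds. Chaudhuri, Rao, Riesenfeld and Talwar showed that if a graph has a spanning tree of degree at most $B$ and cost $C$, then a spanning tree of cost at most $C$ and degree $B+O(\log n/\log\log n)$ can be found in quasi-polynomial time. They also obtained a weaker degree bound in polynomial time. Singh and Lau later achieved degree $B+1$ in polynomial time, and handled lower bounds on the degrees with the same error.

We give a short proof of the Singh–Lau theorem, for rational costs and integer upper and lower bounds, and hence of both earlier results. The algorithm is a form of iterative relaxation, but its analysis uses no uncrossing, no laminar family or chain of tight sets, and no tokens. It rests on two elementary facts about a fractional spanning tree whose support has $n-1+k$ edges, $k\ge 1$. Swaps move it both ways in $k$ independent directions, and at most $k-1$ nodes have a degree that varies by more than two over the spanning trees of the support.

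**Keywords** Approximation algorithms · Minimum spanning trees · Degree bounds · Iterative relaxation

## 1 Introduction

We consider the degree-bounded minimum spanning tree (BDMST) problem: among the spanning trees of an $n$-node graph that obey prescribed degree bounds, find one of least cost. When every upper bound is two, the feasible trees are the Hamiltonian paths. Unless P = NP, a polynomial-time algorithm must therefore be allowed to miss the bounds by at least one.

Let $\mathrm{OPT}$ be the least cost of a spanning tree of maximum degree at most $B$, and suppose that such a tree exists. Chaudhuri, Rao, Riesenfeld and Talwar [7, Theorems 9 and 20] compute a tree of cost at most $\mathrm{OPT}$ and maximum degree at most

- $\frac{b}{2-b}B+O(\log_b n)$ in polynomial time, for any constant $b\in(1,2)$, or
- $B+O(\log n/\log\log n)$ in quasi-polynomial time.

Their methods extend to nonuniform bounds and to lower bounds. All of these guarantees follow from a theorem of Singh and Lau [15], which gives, in polynomial time, a tree of cost at most the optimum that misses each integer upper or lower bound by at most one. This paper gives a simpler proof of that theorem.

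### 1.1 Previous Techniques

For unweighted graphs, Fürer and Raghavachari [9] obtain an additive error of one by a combinatorial algorithm. For weighted graphs, Könemann and Ravi [13] combine Lagrangean penalties with local search, at some loss in cost. Chaudhuri et al. [7] remove this loss by keeping the degrees of the penalized nodes high, and they reduce the degree error with augmenting sequences of swaps.

The proofs of constant additive error study extreme points of the linear relaxation through its subtour inequalities. Goemans [10] uncrosses the tight inequalities into a laminar family, deduces that the support is sparse, and obtains error two by matroid intersection. Singh and Lau [15] obtain error one by *iterative relaxation*, in which the linear program is solved repeatedly while edges and degree constraints are discarded. They show that something can always be discarded by distributing tokens inductively over the laminar family.

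The simplest earlier proof known to us uses the fractional tokens of Bansal, Khandekar and Nagarajan [1]; see also [14, Chap. 4]. It uncrosses the tight sets to get a laminar basis, divides a token for each edge between the laminar sets and the degree constraints, and then rules out equality in the count by a linear dependence. It treats upper bounds. Király, Lau and Singh [12] give a similar argument for matroids, with a chain in place of the laminar family. For spanning trees, their error is one for bounds of one kind and three when both kinds are present.

### 1.2 Our Results and Techniques

We prove error one for upper and lower bounds simultaneously (Theorem 4), without writing down any inequality of the spanning tree polytope. The algorithm maintains a set $H$ of candidate edges, and it enforces a bound only while some spanning tree of $H$ misses that bound by two or more.

Suppose that a fractional solution uses all $n-1+k$ edges of $H$, where $k\ge1$. Swaps between the trees that make up the solution give $k$ independent directions in which it can move both ways (Lemma 1). By a count of degrees, at most $k-1$ nodes have a degree that varies by more than two over the spanning trees of $H$ (Lemma 2). Some combination of the directions therefore leaves the degrees of these nodes unchanged. The main observation is that *the bounds enforced at all other nodes are then preserved automatically*. So the solution is not an extreme point (Lemma 3).

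Thus a single exchange replaces uncrossing and the laminar basis, and the sum of the degrees of a graph replaces the tokens. There is no equality case to rule out, and lower bounds need no separate argument.

Several ingredients are borrowed. The guarantee and the iterative scheme are due to Singh and Lau [15], and the idea of releasing a constraint once it can no longer be badly violated goes back to Beck and Fiala [2]. The exchange is the graphic case of symmetric basis exchange [6]. Chekuri, Vondrák and Zenklusen [8] apply it to the members of a convex combination in their swap rounding. The conclusion of Lemma 1 also follows from uncrossing, and the degree count in Lemma 2 is folklore. Our contribution is to combine these into a direct analysis, which we have not seen elsewhere.

Apart from the computation of ordinary MSTs, the only result we use without proof is the polynomial-time solvability of the linear programs, stated in Sect. 2.1. It is needed only for the running time. Like the algorithm of [15], and unlike those of [7], ours solves a sequence of linear programs.

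### 1.3 Recent Work

Bhattacharya, Farokhnejad and Wang [4] give a faster algorithm with additive error one for the unweighted problem. Bérczi, Liu, Reis and Tarnawski [3] extend the token argument for matroid bases to weighted degree constraints. Blauth and Zenklusen [5] round fractional spanning trees at no loss in cost, while exceeding their load on a laminar family of cuts by a constant factor. We use none of these results.

## 2 Bounded-Degree Minimum Spanning Trees

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes and no loops. Parallel edges are allowed.

**BDMST Problem** Given $G$, costs $c\in\mathbb{Q}^E$, and integers $A_v\le B_v$ for each $v\in V$, find a spanning tree $T$ of least cost such that $A_v\le\deg_T(v)\le B_v$ for all $v$.

We write $\mathrm{OPT}$ for this least cost, with $\mathrm{OPT}=\infty$ if there is no such tree. The uniform problem of [7] is the case $A_v=1$, $B_v=B$.

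### 2.1 Linear Programs for BDMST

Call $H\subseteq E$ *connected* if the graph $(V,H)$ is connected. For such an $H$, let $\mathrm{SP}_H\subseteq\mathbb{R}^E$ be the convex hull of the incidence vectors $\chi_T$ of the spanning trees $T\subseteq H$. For any $x\in\mathbb{R}^E$, let $\deg_x(v)$ be the sum of $x_e$ over the edges at $v$, and let $\operatorname{supp}(x)=\{e: x_e\neq0\}$. The usual relaxation has value

$$\mathrm{OPT}_{LP}=\min\{c\cdot x:\ x\in \mathrm{SP}_E,\ \ A_v\le\deg_x(v)\le B_v\ \ \forall v\in V\}\ \le\ \mathrm{OPT},$$

where again the minimum over an empty set is $\infty$.

Our algorithm enforces only some of the $2n$ bounds. A bound is *live in $H$* if some spanning tree $T\subseteq H$ misses it by at least two. That is, the upper bound at $v$ is live if some such tree has $\deg_T(v)\ge B_v+2$, and the lower bound is live if some such tree has $\deg_T(v)\le A_v-2$. Define

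$$Q_H=\{x\in \mathrm{SP}_H:\ x\text{ satisfies every bound that is live in }H\}.$$

We use the following standard consequence of the equivalence of optimization and separation [11, Theorem 6.4.9 and Sect. 6.5].

> Let $P$ be a polytope with 0/1 extreme points, over which rational linear functions can be minimized in polynomial time. Let $Q$ be the set of points of $P$ that satisfy an explicit list of rational linear inequalities. Then in polynomial time one can find an extreme point of $Q$ minimizing a given rational linear function, or report that $Q$ is empty.

Minimizing a linear function over $\mathrm{SP}_H$ is an MST computation. So is testing whether a bound at $v$ is live: give the edges at $v$ cost $-1$ (for the upper bound) or $+1$ (for the lower bound), and give all other edges cost $0$. Hence in polynomial time we can find a minimum-cost extreme point of $Q_H$, or learn that $Q_H$ is empty.

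## 3 Algorithmic Preliminaries

In this section, $H$ is a connected set of $n-1+k$ edges, with $k\ge1$.

### 3.1 Swaps

We first show that a fractional tree using all of $H$ can be moved both ways while any $k-1$ degrees are held fixed.

**Lemma 1** *Let $x\in\mathrm{SP}_H$ have support $H$, and let $U$ be a set of fewer than $k$ nodes. Then there is a vector $z\ne0$ such that $x+z$ and $x-z$ lie in $\mathrm{SP}_H$ and $\deg_z(v)=0$ for all $v\in U$.*

*Proof* Write $x$ as a convex combination of spanning trees of $H$, each of weight at least some $\varepsilon>0$. Fix one of these trees, $T$.

Let $e$ be one of the $k$ edges of $H\setminus T$. Since $x_e>0$, another tree $T'$ of the combination contains $e$. The ends of $e$ lie in different components of $T'-e$, so the path in $T$ between them contains an edge $f$ that joins these two components. Then both $T+e-f$ and $T'-e+f$ are spanning trees. Put $s^e=\chi_{\{e\}}-\chi_{\{f\}}$. Moving weight $\varepsilon$ from $T$ to $T+e-f$ shows that $x+\varepsilon s^e\in\mathrm{SP}_H$. Moving weight $\varepsilon$ from $T'$ to $T'-e+f$ instead shows that $x-\varepsilon s^e\in\mathrm{SP}_H$.

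Now let $z=\sum_{e\in H\setminus T}t_e s^e$. The conditions $\deg_z(v)=0$ for $v\in U$ are fewer than $k$ homogeneous linear equations in the $k$ unknowns $t_e$. Take a nonzero solution, scaled so that $\sum_e|t_e|=\varepsilon$. Then $x+z$ and $x-z$ are convex combinations of the points $x\pm\varepsilon s^e$, so both lie in $\mathrm{SP}_H$. Every edge $f$ above belongs to $T$, so $z_e=t_e$ for $e\in H\setminus T$, and hence $z\neq0$. □

### 3.2 Flexible Nodes

Call a node $v$ *flexible* in $H$ if two spanning trees of $H$ have degrees at $v$ that differ by at least three.

**Lemma 2** *At most $k-1$ nodes are flexible in $H$.*

*Proof* A node of degree one is not flexible, and its edge lies in every spanning tree. Deleting such a node therefore changes neither $k$ nor the set of flexible nodes. The graph stays connected and keeps its cycles, of which it has at least one. So we may assume that every degree is at least two.

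Every spanning tree uses at least one edge at each node, so a flexible node has degree at least four in $H$. Thus the terms of the sum

$$\sum_{v}\bigl(\deg_H(v)-2\bigr)=2(n-1+k)-2n=2(k-1)$$

are nonnegative, and each flexible node contributes at least two. □

## 4 Spanning Trees with Degree Bounds: A Polynomial Time Algorithm

The algorithm repeatedly solves the linear program over $Q_H$ and discards the unused edges. See Fig. 1.

```
Algorithm Shrink(G, c, A, B)

  H ← E.
  if Q_H is empty then report that the bounds are infeasible, and stop.
  repeat
     x ← a minimum-cost extreme point of Q_H.
     H ← supp(x).
  until H is a spanning tree.
  output H.
```

**Fig. 1** Pseudo-code for Shrink

Lemma 3 shows that the loop makes progress, and Theorem 4 gives the guarantee on its output.

**Lemma 3** *Let $H$ be connected. If an extreme point $x$ of $Q_H$ has support $H$, then $H$ is a spanning tree.*

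*Proof* Suppose that $|H|=n-1+k$ with $k\ge1$. By Lemma 2, we may apply Lemma 1 with $U$ the set of flexible nodes. Let $z\ne0$ be the resulting vector. We show that the points $x+z$ and $x-z$ of $\mathrm{SP}_H$ satisfy every live bound. They then lie in $Q_H$, which contradicts the choice of $x$ as an extreme point.

At a flexible node both points have the same degree as $x$, so they satisfy its live bounds.

Now let $v$ be a node that is not flexible, and suppose that its upper bound is live. Some spanning tree of $H$ has degree at least $B_v+2$ at $v$, so *every* spanning tree of $H$ has degree at least $B_v$ there. Hence $\deg_{x+z}(v)$ and $\deg_{x-z}(v)$ are both at least $B_v$. Their average is $\deg_x(v)\le B_v$, so both equal $B_v$. In the same way, if the lower bound at $v$ is live, then both degrees are at most $A_v$ and their average is at least $A_v$, so both equal $A_v$. □

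**Theorem 4** *Given a connected graph $G$ with rational edge costs and integer degree bounds $A_v\le B_v$, Algorithm* Shrink *runs in polynomial time. It either reports correctly that no spanning tree obeys the bounds, or outputs a spanning tree $T$ with*

$$c(T)\le \mathrm{OPT}_{LP}\le\mathrm{OPT}\qquad\text{and}\qquad A_v-1\le\deg_T(v)\le B_v+1\quad\forall v\in V.$$

*Proof* The set $Q_E$ contains every point of $\mathrm{SP}_E$ that obeys all the bounds. So a report of infeasibility is correct, and otherwise the first point $x$ costs at most $\mathrm{OPT}_{LP}$.

Consider a pass that replaces $H$ by $H'=\operatorname{supp}(x)\subseteq H$. Every tree of positive weight in a convex combination for $x$ lies in $H'$, so $H'$ is connected and $x\in\mathrm{SP}_{H'}$. Every bound that is live in $H'$ is live in $H$, so $x\in Q_{H'}$. Thus the next linear program is feasible, and the cost of $x$ never increases.

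By Lemma 3, every pass except possibly the last removes an edge. There are therefore at most $|E|$ passes, and each takes polynomial time by Sect. 2.1.

At the end, $H$ is a spanning tree $T$ and $x\in Q_T\subseteq\{\chi_T\}$. Hence $c(T)=c\cdot x\le\mathrm{OPT}_{LP}$. If $T$ missed a bound by two or more, that bound would be live in $T$, and $\chi_T$ would not lie in $Q_T$. Since the bounds are integers, $T$ misses each of them by at most one. □

With $A_v=1$ and $B_v=B$, Theorem 4 gives, for every feasible instance and in polynomial time, a tree of cost at most $\mathrm{OPT}$ and degree at most $B+1$. This is within the bound $B+O(\log n/\log\log n)$ of [7, Theorem 20]. It is also within the bound of [7, Theorem 9], since $B+1\le\frac{b}{2-b}B+\log_b n$ for all $b\in(1,2)$ and $n\ge2$. The versions with nonuniform bounds and with lower bounds are contained in Theorem 4 as stated.

## References

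1. Bansal, N., Khandekar, R., Nagarajan, V.: Additive guarantees for degree-bounded directed network design. SIAM J. Comput. **39**(4), 1413–1431 (2009)
2. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**(1), 1–8 (1981)
3. Bérczi, K., Liu, S., Reis, V., Tarnawski, J.: Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983 (2026)
4. Bhattacharya, S., Farokhnejad, E., Wang, H.: Additive one approximation for minimum degree spanning tree: breaking the $O(mn)$ time barrier. arXiv:2602.23448 (2026)
5. Blauth, J., Zenklusen, R.: A framework for cost-preserving rounding with applications to laminar thin trees. arXiv:2611.18399 (2026)
6. Brualdi, R.A.: Comments on bases in dependence structures. Bull. Aust. Math. Soc. **1**, 161–167 (1969)
7. Chaudhuri, K., Rao, S., Riesenfeld, S., Talwar, K.: What would Edmonds do? Augmenting paths and witnesses for degree-bounded MSTs. Algorithmica, DOI 10.1007/s00453-007-9115-5
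8. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: FOCS, pp. 575–584 (2010)
9. Fürer, M., Raghavachari, B.: Approximating the minimum-degree Steiner tree to within one of optimal. J. Algorithms **17**(3), 409–423 (1994)
10. Goemans, M.X.: Minimum bounded degree spanning trees. In: FOCS, pp. 273–282 (2006)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Király, T., Lau, L.C., Singh, M.: Degree bounded matroids and submodular flows. Combinatorica **32**(6), 703–720 (2012)
13. Könemann, J., Ravi, R.: A matter of degree: improved approximation algorithms for degree-bounded minimum spanning trees. In: STOC, pp. 537–546 (2000)
14. Lau, L.C., Ravi, R., Singh, M.: Iterative Methods in Combinatorial Optimization. Cambridge University Press, Cambridge (2011)
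15. Singh, M., Lau, L.C.: Approximating minimum bounded degree spanning trees to within one of optimal. J. ACM **62**(1), Article 1 (2015). Preliminary version in: STOC, pp. 661–670 (2007)
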